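# POLYNOMIAL-TIME RATE LADDER FOR STREAMING LOW-RANK REGRESSION WITH HIDDEN CHANGE POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $T$ rounds of $d$-dimensional linear regression whose target changes $K$ times inside an unknown rank-$r$ subspace. With unlimited computation the minimax dynamic regret is $\tilde\Theta(r(d+K))$. We determine the optimal regret of polynomial-time learners. Let $\omega=r^2dT/K^2$, let $J_{\min}$ bound the segment lengths from below, and let $\delta$ be the relative uncertainty in the noise variance. The rate is
$$r(d+K)+K\min\Big\{\sqrt d,\ \ \omega^{1/4}+(\delta\omega)^{1/3},\ \ (\omega/J_{\min})^{1/2}\Big\}.$$
One learner attains it up to logarithmic factors. It needs no excitation condition or minimum jump size, and it allows a different unknown covariance in every segment. Under the $k$-part bipartite planted clique conjecture, no polynomial-time learner improves on the rate by a factor $T^\epsilon$, for any scaling of the six parameters. With $\sqrt T$ changes and fixed rank, the optimal efficient regret is $d^{1/4}\sqrt T+d$ at a known common noise level and $d^{1/3}\sqrt T+d$ when the noise level varies. It falls to $\sqrt T+d$ if the changes are announced. Knowing the boundaries therefore saves at most logarithmic factors statistically, but polynomial factors computationally.

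## 1 INTRODUCTION

A learner that adapts to a stream of related tasks must discover what the tasks share and notice when one ends. Anonymous (2027) studies this problem for regression with a shared subspace and builds a ladder of rates for the case where the subspace is known. Theorem 10 of that paper retains the best rate for an unknown subspace, at an additive cost $\tilde O(rd)$. It assumes isotropic covariates, large and well-spaced jumps, and coefficients that keep exciting every direction of the subspace.

Excitation separates the two difficulties, because it lets a moment estimate find the subspace without locating any change. In general each difficulty aggravates the other. The subspace is needed to see a weak change, and the changes are needed to pool the samples that reveal the subspace. We show that this circularity has a computational price, and we find that price.

**Contributions.** Table 1 displays the results for $\sqrt T$ changes.

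1. **An efficient learner without excitation or detectability.** Theorem 4 attains the rate in the abstract without knowing $r$, $K$, $\delta$ or $J_{\min}$.
2. **A matching computational lower bound at every horizon.** Theorem 7 is an average-case reduction. It covers all polynomial-time learners, including those that see the whole stream before predicting.
3. **The value of side information.** By Theorem 4 and Corollary 5, announced or evenly spaced changes remove the gap. Knowing the noise level changes its exponent.

Table 1: Optimal regret for $K\asymp\sqrt T$ and fixed $r$, up to factors $T^{o(1)}$. The lower bounds in the first two rows assume Conjecture 6.

| Computation | Change points | Noise level | Regret |
|---|---|---|---|
| polynomial | hidden | varies by segment | $d^{1/3}\sqrt T+d$ |
| polynomial | hidden | common and known | $d^{1/4}\sqrt T+d$ |
| polynomial | announced or evenly spaced | either | $\sqrt T+d$ |
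| unlimited | hidden | either | $\sqrt T+d$ |

**Main technical ideas.** First, the rate is set by three tests. Consider $K$ bursts of length $J$, each costing regret $E$. The norm of the summed gradient misses a burst if $E\lesssim\sqrt d$. The residual variance misses it if $E\lesssim\sqrt J+\delta J$. A spectral statistic pooled over all $T/J$ blocks misses the bursts if $KE/r\lesssim\sqrt{dT/J}$, that is, if $E^2J\lesssim\omega$. The price of a change is the largest $E$ for which some $J\ge J_{\min}$ escapes all three.

Second, the learner pools residual gradients and adds their large eigenvectors to a growing subspace. When covariances vary, these gradients are neither low-rank nor contained in the true subspace. A deterministic deflation inequality shows that the learner still pays for only $\tilde O(r)$ directions.

Third, at a common noise level the responses leak the position of a burst, so a reduction must produce that leak without knowing the position. We do this by thinning the planted columns with a probability that depends on the responses.

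**Notation.** Constants $c,C>0$ depend only on the model constants $(\mu,L,A,\sigma)$, and $\tilde O$ hides powers of $\log T$. We put $\ell=C_0\log T$ with $C_0$ sufficiently large; $c$ and $C$ do not depend on $C_0$. Running times are measured in real arithmetic, with eigendecomposition and Gaussian sampling as primitives.

## 2 Related Work

**Online learning under drift.** Interval guarantees (Hazan & Seshadhri, 2009) give regret $\tilde O(Kd)$ without using shared structure. Bousquet & Warmuth (2002) exploit recurring experts. Gafni et al. (2026a;b) track scalar means without spacing conditions, the second paper with recurring values.

The closest hardness result is due to Assos et al. (2026), who encode a switching pattern in a planted hypergraph clique. For adversarial exp-concave losses and two recurring comparators they obtain a conditional lower bound $(K\sqrt d)^{1-o(1)}$, at a horizon set by their reduction. Their efficient upper bound is $\tilde O(Kd)$. Our model is stochastic and well conditioned, so we do not settle their question. Within it we obtain matching bounds at every horizon, and $\sqrt d$ per change is only the long-horizon limit.

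**Low-rank estimation.** Efficient multi-task estimators (Tripuraneni et al., 2021; Ding et al., 2026) are given the task labels and rely on task diversity. Growing a subspace as tasks arrive goes back to Balcan et al. (2015). Products of distinct samples, which remove an unknown noise covariance, are used by Duchi et al. (2022). We take stream splitting and ghost estimators from Anonymous (2027), window selection from Lepski et al. (1997), and dyadic intervals from Daniely et al. (2015). Our two local tests correspond to the two dense detection regimes of Ingster et al. (2010).

**Average-case reductions.** Planted clique entered sparse PCA with Berthet & Rigollet (2013). We use Gaussianization and cloning (Ma & Wu, 2015; Brennan et al., 2018) and rotations inside the parts of a partition (Brennan & Bresler, 2020).

## 3 Problem Setting and Rate Ladder Preview

**Model.** A stream is a deterministic sequence $(\theta_t,\Sigma_t,\sigma_t)_{t\le T}$. In round $t$ the learner outputs $\hat\theta_t\in\mathbb R^d$ and then receives
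$$x_t\sim\mathcal N(0,\Sigma_t),\qquad y_t=\langle\theta_t,x_t\rangle+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma_t^2).$$
All $x_t$ and $\varepsilon_t$ are independent. A *segment* is a maximal interval on which the triple is constant.

**Assumptions.** Fix $0<\mu\le1<L$ and $A,\sigma>0$. The class $\mathcal C=\mathcal C(T,d,r,K,\delta,J_{\min})$ consists of the streams such that:

- there are at most $K+1$ segments, each of length at least $J_{\min}$;
- all $\theta_t$ lie in the column span of one $U\in\mathbb R^{d\times r}$ with orthonormal columns, and $\|\theta_t\|\le A$;
- $\mu I\preceq\Sigma_t\preceq LI$ and $(1-\delta)\sigma^2\le\sigma_t^2\le\sigma^2$.

The choice $J_{\min}=1$ imposes no spacing. Parameters are *admissible* if $\delta\in[0,1]$, $1\le r\le K$, $r<d$, $(K+1)J_{\min}\le T$ and $r(d+K)\le T$. We assume this throughout. Changes are *announced* if the learner is told after each round whether that round began a segment.

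**Regret.** With $\|v\|_\Sigma^2=v^\top\Sigma v$, the regret is $\mathrm{Reg}_T=\frac12\mathbb E\sum_t\|\hat\theta_t-\theta_t\|_{\Sigma_t}^2$. Define
$$\omega=\frac{r^2dT}{K^2},\qquad \pi=\min\Big\{\sqrt d,\ \omega^{1/4}+(\delta\omega)^{1/3},\ \sqrt{\omega/J_{\min}}\Big\},\qquad \Psi=r(d+K)+K\pi. \tag{1}$$

The statistical benchmark follows from standard arguments, given in Section A.

**Proposition 1** (Unlimited computation). *Whether or not changes are announced,*
$$c\,r(d+K)\le\inf_{\text{learners}}\ \sup_{\mathcal C}\mathrm{Reg}_T\le C\,r(d+K)\log T .$$

## 4 Adaptive Unknown-Subspace Estimation

### 4.1 Algorithm: Screen and Deflate

Rounds $2t-1$ and $2t$ form *step* $t$. The first supplies the *tracking sample* and the second the *probe*. An unpaired last round is predicted by zero. A *dyadic interval* is a set of steps $\{i2^j+1,\dots,(i+1)2^j\}$.

**Definition 2** (Screen-and-deflate learner). *The parameters are thresholds $E,\Lambda$, a power of two $J$, and a screen. The state is a subspace $V$, initially $\{0\}$, and a symmetric matrix $M$, initially $0$. Step $t$ has three parts.*

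1. ***Tracking.*** *Let $n=\dim V$. Call $j$ eligible if $j\ge\ell^2(n+1)$ and $V$ was in force during the last $j$ steps. Let $\tilde\theta_j$ be least squares over $V$ on the tracking samples of those steps, and let $b_j=\ell\sqrt{(n+1)/j}$. Take the largest eligible $j$ with $\|\tilde\theta_j-\tilde\theta_i\|\le2b_i$ for all eligible $i\le j$. In both rounds predict the projection $\hat\theta_t$ of $\tilde\theta_j$ onto the ball of radius $A\sqrt{L/\mu}$. If no $j$ is eligible, predict $0$.*

2. ***Recording.*** *From the probe $(x,y)$ compute $\varrho_t=y-\langle\hat\theta_t,x\rangle$ and $g_t=\mathrm{clip}_{[-1,1]}(\varrho_t)\,x$. For an interval $I$ put*
$$g_I=|I|^{-1/2}\sum_{s\in I}g_s,\qquad Y_I=|I|^{-1}\sum_{s\ne s'\in I}g_sg_{s'}^\top .$$
*A dyadic interval is* settled *if the same $V$ was used for all its predictions. Consider each settled $I$ ending at $t$. If $|I|=J$, add $Y_I$ to $M$. If $|I|<J$ and the screen flags $I$, add $g_Ig_I^\top$ to $M$. In either case $I$ is* recorded.

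3. ***Deflation.*** *While some unit vector $w\perp V$ has $w^\top Mw>\Lambda$, add a maximizing $w$ to $V$. If $V$ grows, step $t$ is an* update.

We use three screens.

- The *loss screen* flags $I$ if $\sum_{s\in I}(\varrho_s^2-\sigma^2)\ge E$. It is *valid* if $J\le\min\{E^2/\ell^2,\ E/(\delta\ell)\}$.
- The *gradient screen* flags $I$ if $\operatorname{tr}Y_I\ge E$. It is valid if $E\ge\ell^2\sqrt d$.
- The *boundary screen* is valid if changes are announced. An *anchor* is the first step lying wholly in a segment, or a step that follows an update. The screen flags $I$ if $I$ is the first dyadic interval of its length starting at or after some anchor.

### 4.2 Polynomial-Time Sufficiency

**Proposition 3** (Price per change and price per direction). *Let $\chi=0$ if $J_{\min}\ge8J$ and $\chi=1$ otherwise. Suppose the screen is valid and*
$$E\ge\ell^6r,\qquad J\ge\max\{\ell^4r,\ \chi E/\ell^2\},\qquad \Lambda\ge\ell^5\big(K+d+E+\sqrt{dT/J}\big). \tag{2}$$
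*Then on every stream in $\mathcal C$,*
$$\mathrm{Reg}_T\le C\big(\underbrace{\ell\chi KE}_{\text{unflagged bursts}}+\underbrace{\ell^3r\Lambda}_{\text{subspace learning and tracking}}\big).$$

Optimizing the parameters and aggregating over them gives the upper bound. Both results are proved in Section B.

**Theorem 4** (Polynomial-time sufficiency). *There is a deterministic polynomial-time learner that knows only $(\mu,L,A,\sigma,T)$ and satisfies $\sup_{\mathcal C}\mathrm{Reg}_T=\tilde O(\Psi)$ simultaneously for all admissible parameters. If changes are announced, such a learner achieves $\tilde O(r(d+K))$.*

### 4.3 Lower-Bound Comparison

**Corollary 5** (Optimal efficient rate). *Under Conjecture 6 below, the optimal polynomial-time regret on $\mathcal C$ is $\Psi$ up to factors $T^{o(1)}$. The statistical rate is attainable in polynomial time, up to such factors, exactly when $K\pi\le T^{o(1)}r(d+K)$.*

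This combines Theorems 4 and 7. If $J_{\min}\asymp T/K$, then $K\pi\le Cr\sqrt{dK}$ and there is no gap. If $K\asymp\sqrt T$, $J_{\min}=1$ and $r$ is fixed, then $\omega\asymp d$. In that case $\pi\asymp d^{1/4}$ at $\delta=0$ and $\pi\asymp d^{1/3}$ at $\delta=1$, as in Table 1.

## 5 Computational Lower Bound

The $k$-part bipartite planted clique problem concerns a $d\times p$ binary matrix whose columns are divided into $k$ known parts of equal size. Under the null hypothesis the entries are independent fair bits. Under the alternative, one picks $k_0$ uniformly random rows and one uniformly random column from each part, and sets that submatrix to one.

**Conjecture 6** (Brennan & Bresler, 2020, Conjecture 2.3). *If $d$ and $p$ are polynomially related, $k_0=o(\sqrt d)$ and $k=o(\sqrt p)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

We use the conjecture along arbitrary sequences of sizes, and allow a test a constant number of numerical parameters as advice.

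**Theorem 7** (Computational lower bound). *Assume Conjecture 6. Fix $\epsilon>0$ and any sequence of admissible parameters with $T\to\infty$. No randomized polynomial-time learner satisfies $\sup_{\mathcal C}\mathrm{Reg}_T\le T^{-\epsilon}\Psi$ along the sequence. When $K\pi>T^{\epsilon/2}r(d+K)$, this holds even for learners that see all $T$ samples before predicting.*

**Proof idea.** We spread each planted column over many weaker columns and turn each column into a block of regression samples. A planted column becomes a burst in a hidden direction $u$. The other $r-1$ directions are simulated, so by symmetry the bursts along $u$ carry a $1/r$ share of the regret. Small regret forces some prediction to correlate with $u$, which a held-out copy of the input verifies. Section C gives the proof.

## 6 Extension to Exactly Isotropic Designs

The hard streams of Theorem 7 have $\|\Sigma_t-I\|=o(1)$. A gap persists under the isotropic design and common noise level used by Anonymous (2027, Theorem 10).

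**Proposition 8** (Isotropic lower bound). *Theorem 7 holds on the subclass with $\Sigma_t=I$ and $\sigma_t=\sigma$ if $\pi$ is replaced by $\min\{\sqrt d,\ (\omega/K)^{1/4},\ \sqrt{\omega/J_{\min}}\}$.*

This matches Theorem 4 whenever the middle term is not the smallest. For example, take $r=1$, $K=d$, $T=d^4$ and $J_{\min}=d^2$. The efficient rate is then $d^{3/2}$, while the statistical rate is $d$.

**Conclusion and scope.** Equation (1) gives the polynomial-time cost of learning a subspace and its change points together. The upper bounds are unconditional. The computational lower bounds rest on Conjecture 6 and identify exponents, not logarithmic factors. We treat $(\mu,L,A,\sigma)$ as constants, consider Gaussian streams fixed in advance, and report no experiments. For exactly isotropic designs, the range between $(\omega/K)^{1/4}$ and $\omega^{1/4}$ remains open.

## A Proof of Proposition 1: Statistical Benchmark

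**Roadmap.** The upper bound applies exponential weights to a net, in the manner of Juditsky et al. (2008). The lower bound applies a known-subspace bound twice.

**Lemma 9** (Aggregation). *Given $H$ learners whose predictions have norm at most $C$, a weighted average of them has regret at most $C(\log H+\min_j\mathrm{Reg}^{(j)}_T)$.*

*Proof.* Let $\eta=1/(4\sigma^2)$. Give learner $j$ a weight $p_{t,j}$ proportional to $\exp(-\eta\sum_{s<t}(y_s-\langle\hat\theta^j_s,x_s\rangle)^2)$. Put
$$h=\langle\theta_t-\hat\theta_t^j,x_t\rangle,\qquad X_{t,j}=h^2+2\varepsilon_th,\qquad s_{t,j}=\|\theta_t-\hat\theta^j_t\|_{\Sigma_t}^2\le C.$$
Given the past, $\mathbb EX_{t,j}=s_{t,j}$ and
$$\mathbb Ee^{-\eta X_{t,j}}\le\mathbb Ee^{-\eta h^2/2}=(1+\eta s_{t,j})^{-1/2}\le1-cs_{t,j}.$$
Let $Z_t=H^{-1}\sum_j\exp(-\eta\sum_{s\le t}X_{s,j})$, so that $Z_t/Z_{t-1}=\sum_jp_{t,j}e^{-\eta X_{t,j}}$. Jensen's inequality gives $\mathbb E\log Z_T\le-c\,\mathbb E\sum_{t,j}p_{t,j}s_{t,j}$. For each $j$ we also have $\mathbb E\log Z_T\ge-\log H-\eta\,\mathbb E\sum_ts_{t,j}$. Convexity of the loss completes the proof. □

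**Upper bound.** Round the entries of $U$ and of the $K+1$ coefficient vectors to a grid of mesh $T^{-3}$, and enumerate the change points. This yields $\exp(Cr(d+K)\log T)$ bounded paths, one of which has regret at most $C$. Apply Lemma 9.

**Lower bound.** Take $\Sigma_t=I$ and $\sigma_t=\sigma$. For a known subspace of dimension $r'<d$ and a revealed partition with lengths $J_i$, Theorem 8 of Anonymous (2027) bounds the minimax regret below by
$$\frac{\sigma^2r'}2\sum_i\log\Big(1+\frac{J_iA^2}{10r'\sigma^2}\Big).$$
With $r'=r$ and $K+1$ nearly equal segments, each of length at least $r$, this is at least $crK$. With $r'=d-1$ and $r$ nearly equal segments, each of length at least $d$, it is at least $crd$. The second family also lies in $\mathcal C$, because $r$ vectors span at most $r$ dimensions. □

## B Proof of Proposition 3 and Theorem 4: Screen and Deflate

**Roadmap.** Lemma 10 is the deterministic deflation inequality. Lemmas 11–13 control the tracker, the screens and the noise in $M$. Their conclusions hold together with probability at least $1-T^Ce^{-\ell}\ge1-1/T$. On that event we bound the number of added directions by the regret, and the regret by the number of added directions.

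**Lemma 10** (Deflation). *Start from $(\Pi,S)=(I,0)$. Apply any sequence of insertions $S\leftarrow S+zz^\top$ and at most $N$ deletions $\Pi\leftarrow\Pi-ww^\top$, where $w$ is a unit vector in the range of $\Pi$. Suppose that $\|\Pi S\Pi\|\le\Lambda'$ after every insertion. For $\eta>0$ and the current $\Pi$, define*
$$G=\eta I_r+U^\top\Pi U,\qquad Q=\Pi UG^{-1}U^\top\Pi .$$
*Then*
$$\sum_{\text{insertions}}z^\top Qz\le\Lambda'\Big(r+2\sqrt{Nr\log(1+1/\eta)}\Big).$$

*Proof.* We have $0\preceq Q\preceq\Pi$ and $\operatorname{rank}Q\le r$. Deletions do not increase $\|\Pi S\Pi\|$. Hence the potential $\Phi=\operatorname{tr}(QS)$ never exceeds $r\Lambda'$. It starts at zero, and an insertion raises it by $z^\top Qz$.

Consider a deletion, and put $\alpha=w^\top Qw$ and $W=I-ww^\top$. The new matrix $G'=G-U^\top ww^\top U$ satisfies $G'\preceq G$ and $\det G'=(1-\alpha)\det G$. Since $\Pi'=W\Pi$, we get $Q'\succeq WQW$. Therefore
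$$\Phi-\Phi'\le\operatorname{tr}\big((Q-WQW)S\big)=2w^\top SQw-\alpha\,w^\top Sw\le2\Lambda'\|Qw\|\le2\Lambda'\sqrt\alpha .$$
Here we used that $w$ and $Qw$ both lie in the range of $\Pi$.

The determinant of $G$ starts at $(1+\eta)^r$ and stays at least $\eta^r$, so $\sum\alpha\le r\log(1+1/\eta)$. Summing the changes of $\Phi$ and applying Cauchy–Schwarz to $\sum\sqrt\alpha$ proves the claim. □

**Notation.** In the rest of this section $t$ indexes steps, and $(\theta_t,\Sigma_t,\sigma_t)$ are the parameters of the probe. Put $e_t=\theta_t-\hat\theta_t$, $R_I=\sum_{t\in I}\|e_t\|^2$ and $R_t=R_{[1,t]}$. Note that $\|e_t\|\le C$. Dyadic intervals of length $J$ are called *blocks*.

Let $\mathcal G_t$ be generated by all tracking samples, including future ones, and by the probes before step $t$. Gaussian integration by parts gives
$$m_t:=\mathbb E[g_t\mid\mathcal G_t]=c_t\Sigma_te_t,\qquad c_t=\Pr(|\varrho_t|\le1\mid\mathcal G_t)\in[c,1]. \tag{3}$$
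Since $|\langle v,g_t\rangle|\le|\langle v,x\rangle|$, the noise $\xi_t=g_t-m_t$ satisfies $\mathbb E[e^{\langle v,\xi_t\rangle}\mid\mathcal G_t]\le e^{C\|v\|^2}$. Define
$$z_I=|I|^{-1/2}\sum_{t\in I}m_t,\qquad\xi_I=g_I-z_I,\qquad D_I=|I|^{-1}\sum_{t\in I}m_tm_t^\top .$$
Then $\|z_I\|^2\le L^2R_I$ and $\operatorname{tr}D_I\le L^2R_I/|I|\le C$. With $\nu_t=z_I/\sqrt{|I|}-m_t/|I|$,
$$Y_I-z_Iz_I^\top+D_I=\sum_{t\in I}(\xi_t\nu_t^\top+\nu_t\xi_t^\top)+\frac1{|I|}\sum_{s\ne t\in I}\xi_s\xi_t^\top . \tag{4}$$

**Ghosts.** For a dyadic interval $I$ starting at step $a$, the *ghost* predictions are those the tracker would make on $I$ if $V$ were frozen from step $a$ on. They are $\mathcal G_a$-measurable. Given $\mathcal G_a$, the ghost versions of $m_t,\nu_t,z_I,D_I$ are therefore fixed, and the ghost noises are independent. On a settled interval the ghost and actual quantities coincide. We prove tail bounds for (4) using ghosts, and never condition on an interval being settled.

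**Runs and pieces.** A step is *mixed* if its two rounds lie in different segments. Fix a step $\tau$ and let $N\le d$ be the dimension of $V$ after it. A *run* is a maximal interval of steps in $[1,\tau]$ that lies in one segment and contains no update. There are at most $K+N+1$ runs. They cover all but at most $K+N$ steps, which are mixed steps or updates.

If a run contains a block, its *pieces* are the blocks it contains. Otherwise the run is *short*, and its only piece is the first of its longest dyadic subintervals. Any $2^{j+1}-1$ consecutive steps contain a dyadic interval of length $2^j$. In both cases the pieces are thus settled and cover at least a quarter of the run.

If $\chi=0$, every segment contains at least $2J$ whole steps, so a short run is adjacent to an update or ends at $\tau$. Hence there are always at most $\chi K+2N+1$ short runs. The next three lemmas hold simultaneously for all $\tau$.

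**Lemma 11** (Tracking). *On a run with parameters $(\theta,\Sigma)$ and subspace $V$, let $\theta^V$ be the $\Sigma$-orthogonal projection of $\theta$ onto $V$, and let $f_t=\theta^V-\hat\theta_t$. Then $\sum_{t\in\mathrm{run}}\|f_t\|^2\le C\ell^3(N+1)$.*

*Proof.* Fix a window of $j$ steps in one segment and condition on all earlier samples. These determine the subspace $V$ at its start; let $n=\dim V$ and suppose $j\ge\ell^2(n+1)$.

The variable $y-\langle\theta^V,x\rangle$ has variance at most $C$. It is uncorrelated with the projection of $x$ onto $V$, hence independent of it. With probability $1-2e^{-\ell}$, the design has least singular value at least $\sqrt{\mu j}/2$ and the squared least-squares error is at most $C(n+\ell)/j\le b_j^2$. Take a union bound over windows.

Suppose $j$ steps of a run have passed. If $j$ is eligible, it passes all comparisons, so the selected estimate is within $3b_j$ of $\theta^V$. The projection preserves this bound because $\|\theta^V\|\le A\sqrt{L/\mu}$. Thus in all cases $\|f_t\|^2\le C\min\{1,\ell^2(N+1)/j\}$. Sum over $j$. □

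**Lemma 12** (Screens). *For a valid screen, every unrecorded piece has $\|z_I\|^2\le CE$. Moreover, at most $C\ell(K+d+R_\tau/E)$ intervals are flagged by step $\tau$.*

*Proof.* Pieces that are blocks are always recorded. The boundary screen flags the piece of every short run, because every run starts at an anchor. It flags at most $\ell(K+d+1)$ intervals.

For the other screens, note that each step lies in at most $\ell$ dyadic intervals. It therefore suffices to prove two facts about settled $I$ with $|I|<J$: if $I$ is flagged then $R_I\ge cE$, and otherwise $\|z_I\|^2\le CE$.

*Loss screen.* The variables $\varrho_t^2-\sigma_t^2-\|e_t\|^2_{\Sigma_t}$ are martingale differences with bounded subexponential norm. Bernstein's inequality and validity give, for all such $I$,
$$\Big|\sum_{t\in I}(\varrho_t^2-\sigma^2)-\sum_{t\in I}\|e_t\|_{\Sigma_t}^2\Big|\le C(\sqrt{J\ell}+\ell+\delta J)\le E/2 .$$
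Both facts follow.

*Gradient screen.* Take the trace of (4) for the ghosts. The linear term is sub-Gaussian with variance proxy $C(\|z_I\|^2+1)$. Its absolute value is thus at most $\frac12\|z_I\|^2+C\ell$ with probability $1-2e^{-\ell}$.

The quadratic term equals $\frac2{|I|}\sum_t\langle\xi_t,h_t\rangle$, where $h_t=\sum_{s\in I,\,s<t}\xi_s$. A net of the sphere shows that $\|h_t\|^2\le C|I|(d+\ell)$ for all $t$, with probability $1-Te^{-\ell}$. Stopping the martingale when this fails bounds the quadratic term by $C\sqrt{\ell(d+\ell)}$, outside a further event of probability $2e^{-\ell}$. Hence
$$\big|\operatorname{tr}Y_I-\|z_I\|^2\big|\le\tfrac12\|z_I\|^2+C\ell\sqrt d\le\tfrac12\|z_I\|^2+E/2 .$$
A flagged interval has $L^2R_I\ge\|z_I\|^2\ge E/3$, and an unflagged one has $\|z_I\|^2\le3E$. □

**Lemma 13** (Matrix noise). *(a) Every family $\mathcal F$ of dyadic intervals satisfies $\|\sum_{I\in\mathcal F}\xi_I\xi_I^\top\|\le C\ell(d+|\mathcal F|)$.*

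*(b) For every step and every unit vector $v$, the family $\mathcal B$ of blocks recorded so far satisfies*
$$\Big|\sum_{I\in\mathcal B}v^\top(Y_I-z_Iz_I^\top+D_I)v\Big|\le\frac12\sum_{I\in\mathcal B}v^\top(z_Iz_I^\top+D_I)v+C\ell\big(d+\sqrt{dT/J}\big).$$

*Proof.* (a) Fix $n\ge1$ dyadic intervals of one length, and let $\Xi$ have columns $\xi_I$. For unit vectors $v$ and $a$, the variable $v^\top\Xi a$ is a martingale sum with variance proxy $C$. Take a union bound over $9^{d+n}$ pairs of net points and at most $T^n$ families. This gives $\|\Xi\|^2\le C(d+n\ell)$ with probability $1-e^{-n\ell}$. Take a union bound over $n$, and sum over the at most $\ell$ lengths.

(b) Fix $v$ and a deterministic family of blocks, and work with ghosts. Let $X_I$ and $s_I$ denote the summands on the left and on the right. Condition on $\mathcal G_a$, where $a$ is the first step of $I$.

In (4), the linear part of $X_I$ has variance proxy $Cs_I$. The quadratic part is $\langle v,\xi_I\rangle^2-J^{-1}\sum_t\langle v,\xi_t\rangle^2$, which is centered and has bounded subexponential norm. By Cauchy–Schwarz,
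$$\mathbb E[e^{\lambda X_I}\mid\mathcal G_a]\le e^{C\lambda^2(1+s_I)}\qquad(|\lambda|\le c).$$
Iterating over the blocks shows that, for fixed $\lambda\in(0,c]$ and with probability $1-2e^{-3d\ell}$,
$$\Big|\sum X_I\Big|\le C\lambda\Big(T/J+\sum s_I\Big)+3d\ell/\lambda .$$
Choose $\lambda=\min\{c',\sqrt{d\ell J/T}\}$ with $c'\le c$ and $Cc'\le\frac12$.

An unsettled block contains an update. So $\mathcal B$ is an initial sequence of blocks with at most $d$ removed, and there are at most $e^{d\ell}$ such families. A $T^{-3}$-net of the sphere also has at most $e^{d\ell}$ points. Take a union bound over both. Finally, all covariates satisfy $\|x\|^2\le Cd\ell$ with probability $1-Te^{-\ell}$. The matrices involved then have norm at most $CT^2\ell$, so passing from the net to the sphere costs at most $C\ell$. □

**Proof of Proposition 3.** Work on the event of Lemmas 11–13 and put $\bar R=\ell\chi KE+\ell^3r\Lambda$. Let $\tau$ be the first step with $R_\tau>\bar R$, or the last step if there is none. Then $R:=R_\tau\le2\bar R$. We show that in fact $R\le\bar R$.

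*Step 1: the statistic tracks its signal.* By (2), $\bar R/E\le2\Lambda/\ell^3$ and $\bar R/J\le2\Lambda/\ell$. Lemma 12 then allows at most $C\Lambda/\ell^2$ flagged intervals, so their noise in Lemma 13(a) is at most $C\Lambda/\ell$. For each of them,
$$\tfrac12z_Iz_I^\top-\xi_I\xi_I^\top\preceq g_Ig_I^\top\preceq2z_Iz_I^\top+2\xi_I\xi_I^\top .$$
For the blocks, $\|\sum D_I\|\le L^2R/J\le C\Lambda/\ell$, and the additive term of Lemma 13(b) is also at most $C\Lambda/\ell$. Let $S_t=\sum z_Iz_I^\top$, summed over the intervals recorded by step $t$. For $C_0$ large,
$$\tfrac12S_t-\tfrac\Lambda2I\preceq M_t\preceq2S_t+\tfrac\Lambda2I\qquad(t\le\tau). \tag{5}$$

*Step 2: few directions are added.* By (5), each added $w$ has $w^\top S_\tau w\ge\Lambda/4$. These vectors are orthonormal, and $\operatorname{tr}S_\tau\le\ell L^2R$. Hence
$$N\le C\ell R/\Lambda. \tag{6}$$

*Step 3: deflation.* Let $\Pi$ be the projector onto $V^\perp$. A piece ends at a step $t$ that is not an update, so $\Pi M_t\Pi\preceq\Lambda I$ at that step. By (5), $\|\Pi S_t\Pi\|\le3\Lambda$.

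Apply Lemma 10 with $\eta=1/T$, inserting the $z_I$ of recorded pieces and deleting the added directions in chronological order. Each unrecorded piece belongs to a short run and has $z_I^\top Qz_I\le CE$ by Lemma 12. Therefore
$$\sum_{\text{pieces}}z_I^\top Qz_I\le C\Lambda\big(r+\sqrt{Nr\ell}\big)+C(\chi K+N+1)E. \tag{7}$$

*Step 4: pieces control the regret.* On a run, let $\Delta=\Pi\theta$ and $q=\|\theta-\theta^V\|_\Sigma^2$. The minimizing properties of the two projections give $\mu\|\Delta\|^2\le q\le L\|\Delta\|^2$. In particular $\|e_t\|^2\le C(\|\Delta\|^2+\|f_t\|^2)$.

The vector $\Sigma(\theta-\theta^V)$ is orthogonal to $V$, and $\Delta-(\theta-\theta^V)\in V$. So (3) yields
$$\langle m_t,\Delta\rangle=c_t\big(q+\langle\Sigma f_t,\Delta\rangle\big)\ge c\|\Delta\|^2-C\|f_t\|^2 .$$
Write $\theta=Ua$. Since $a^\top Ga\le\|\Delta\|^2+A^2/T$, Cauchy–Schwarz in the inner product $G$ gives, for a piece $I$,
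$$\sum_{t\in I}\langle m_t,\Delta\rangle=\sqrt{|I|}\,\langle U^\top\Pi z_I,a\rangle\le\big(z_I^\top Qz_I\big)^{1/2}\big(|I|\,\|\Delta\|^2+|I|A^2/T\big)^{1/2}.$$
Combining the two displays,
$$|I|\,\|\Delta\|^2\le C\Big(z_I^\top Qz_I+\sum_{t\in I}\|f_t\|^2+|I|/T\Big).$$
The vector $\Delta$ is constant on a run, and the pieces cover a quarter of the run. With (7), Lemma 11 and $N\le d$, we obtain
$$R\le C\Big[\Lambda\big(r+\sqrt{Nr\ell}\big)+(\chi K+N+1)E+\ell^3(K+d)(N+1)\Big].$$
The last term also pays for the steps outside runs.

*Step 5: closing the inequality.* By (2), $E+\ell^3(K+d)\le\Lambda/\ell^2$. Substituting (6),
$$R\le C\big(\chi KE+r\Lambda+\ell\sqrt{r\Lambda R}+R/\ell\big).$$
For $C_0$ large this gives $R\le C(\chi KE+\ell^2r\Lambda)\le\bar R$. Thus $\tau$ is the last step.

The two rounds of an unmixed step have the same loss. Mixed steps and an unpaired round cost at most $CK$. The failure event costs at most $C$ in expectation. □

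**Proof of Theorem 4.** In each case below, $E$ and $\Lambda$ are powers of two and $\Lambda$ is the smallest one allowed by (2). Since $r\sqrt{dT}=K\sqrt\omega$, Proposition 3 gives regret
$$\tilde O\big(r(d+K+E)+\chi KE+K\sqrt{\omega/J}\big).$$

1. Take the gradient screen, $E\asymp\ell^6(r+\sqrt d)$ and $J>\max\{T,E\}$. The regret is $\tilde O(r(d+K)+K\sqrt d)$.

2. Take the loss screen and $E\asymp\ell^6(r+\omega^{1/4}+(\delta\omega)^{1/3})$. Let $J$ be the largest valid power of two. Then $J\ge E/(2\ell)$, so (2) holds. Also
$$\sqrt{\omega/J}\le C\big(\ell\sqrt\omega/E+\sqrt{\delta\ell\omega/E}\big)\le C\big(\omega^{1/4}+(\delta\omega)^{1/3}\big).$$
This gives the second term of $\pi$.

3. If $J_{\min}\ge16\ell^4r$, take the screen and $E$ of case 1, and let $J$ be the largest power of two at most $J_{\min}/8$. Then $\chi=0$, which gives the third term of $\pi$. If $J_{\min}<16\ell^4r$, case 2 already suffices, because $\omega^{1/4}\le1+\omega^{1/3}$ and
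$$\omega^{1/3}\le r+\sqrt{\omega/r}\le r+4\ell^2\sqrt{\omega/J_{\min}}.$$

4. With announcements, take the boundary screen, $E\asymp\ell^6r$ and $J>\max\{T,E\}$. The regret is $\tilde O(r(d+K))$.

Run one copy of the learner for each available screen and each triple $(E,J,\Lambda)$ of powers of two up to $(\ell T)^{15}$. Every copy runs in polynomial time and makes bounded predictions, whether or not its parameters are valid. Lemma 9 combines them. □

## C Proof of Theorem 7 and Proposition 8: Computational Lower Bound

**Roadmap.** Steps 1–2 turn the binary matrix into independent Gaussian columns, a few of which carry a weak signal. Step 3 turns columns into regression blocks, and Step 4 adds the other directions. Step 5 converts a low-regret learner into a test.

**Parameters.** Suppose a learner has regret at most $T^{-\epsilon}\Psi$. By Proposition 1, $K\pi>T^{\epsilon/2}r(d+K)$ for all large $T$. Put $\gamma=T^{\epsilon/10}$ and
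$$E=\min\big\{\sqrt d,\ \max\{\omega^{1/4},(\delta\omega)^{1/3}\},\ \sqrt{\omega/J_{\min}}\big\}.$$
Then $\Psi\le4KE$ and $KE/r\ge\gamma^5(d+K)/2$. In particular $\sqrt d\ge E\ge\gamma^5/2$. We distinguish two cases.

- *Case A:* $\omega^{1/4}\ge(\delta\omega)^{1/3}$. Put $J=\lceil\max\{E^2,J_{\min}\}\rceil$.
- *Case B:* otherwise. Put $J=\lceil\max\{E/\delta,J_{\min}\}\rceil$.

In both cases $J\ge E$ and $E^2J\le2\omega$. Hence
$$(KE/r)^2\le2dT/J,\qquad T/J\ge\gamma^{10}(d+K)/8. \tag{8}$$
Let $m$ be the largest power of two at most $\sqrt d/E$, and set
$$k_0=\lfloor\sqrt d/\gamma\rfloor,\qquad k=\lfloor K/(rm\gamma)\rfloor .$$
Let $p$ be the largest multiple of $km$ at most $T/J-1$. Both $k_0$ and $k$ are at least $c\gamma^4$. Since $km\le K$, (8) gives $p\sim T/J$ and
$$k\le\frac{2KE}{r\gamma\sqrt d}=O(\sqrt p/\gamma).$$
Both $d$ and $p$ lie between $c\gamma^{10}$ and $T$. So Conjecture 6 applies to $(d,p,k_0,k)$.

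**Step 1: Gaussianization and cloning.** Let $\alpha=1/\log T$. For each input bit, repeatedly draw $\zeta\sim\mathcal N(0,1)$ and a coin of bias $\min\{1,\frac12e^{\alpha\zeta-\alpha^2/2}\}$. Output $\zeta$ when the coin equals the bit, stopping after $\lceil\log^2T\rceil$ attempts.

The cap at $1$ is active with probability $e^{-\Omega(\log^2T)}$ under both $\mathcal N(0,1)$ and $\mathcal N(\alpha,1)$. Up to errors of that size in total variation, a fair bit becomes $\mathcal N(0,1)$ and a one becomes $\mathcal N(\alpha,1)$.

Call the resulting matrix $Z$, and form $(Z\pm Z')/\sqrt2$ with a fresh standard Gaussian matrix $Z'$. The two copies have independent standard noise. Under the alternative their planted columns have mean $\alpha\sqrt{k_0/2}\,u$, where $u$ is the normalized indicator of the planted rows. Hold one copy out. Steps 2–4 act on the other copy, and we describe their effect under the alternative.

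**Step 2: spreading the signal.** Divide each part into groups of $m$ columns, and multiply each group by a normalized $m\times m$ Hadamard matrix. A group contains at most one planted column. The noise therefore remains standard, and exactly $km$ columns have mean $\pm\lambda u$, where
$$\lambda^2=\frac{\alpha^2k_0}{2m}\ge\frac{\alpha^2E}{4\gamma}.$$
Multiply the columns by independent random signs. Replace each column by fresh noise with probability $1-1/\gamma$, and permute the columns uniformly.

The number of signal columns is now $\mathrm{Bin}(km,1/\gamma)$. Put $\rho=km/(\gamma p)$. The law $\mathrm{Bin}(n,q)$ is within $q$ of $\mathrm{Poi}(nq)$ in total variation (Barbour & Hall, 1984). So the count is within $1/\gamma+\rho=o(1)$ of $\mathrm{Bin}(p,\rho)$. Given $u$, we may thus treat the columns as independent. Each is $\mathcal N(\pm\lambda u,I)$ with a uniform sign with probability $\rho$, and $\mathcal N(0,I)$ otherwise.

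**Step 3: from columns to regression blocks.** Put $\beta^2=E/(J\gamma^2)\le\gamma^{-2}$. Let $s^2=1/(1-\beta^2)$ in Case A and $s=1$ in Case B. Let $\phi_0$ and $\phi_1$ be the densities of $\mathcal N(0,I_J)$ and $\mathcal N(0,s^2I_J)$, and put
$$h=(1-\rho/4)\phi_0+(\rho/4)\phi_1 .$$
Call $y\in\mathbb R^J$ *typical* if $\|y\|^2\le2J$ and $\phi_1(y)\le2\phi_0(y)$.

Under $\phi_1$, the vector $y$ is typical with probability at least $1-e^{-\gamma}$ for large $T$. Indeed, the chi-square tail bound gives $\|y\|^2-J\le2\beta^2J+8\sqrt{J\gamma}$ with that probability. This settles Case B, where $\phi_1=\phi_0$. In Case A we have $\beta^2\sqrt J\le\gamma^{-2}$, so
$$\log(\phi_1/\phi_0)\le\tfrac12\beta^2(\|y\|^2-J)\le\gamma^{-4}+4\gamma^{-3/2}.$$

For each column $g$, draw $y\sim h$ independently. If $y$ is typical, *accept* with probability $\phi_1(y)/(4h(y))$, which is at most $1$. Without acceptance, let $X$ be a fresh $J\times d$ standard Gaussian matrix. On acceptance, put $\bar y=y/\|y\|$ and $a=\beta\|y\|/\lambda$, so that $a^2\le8/(\alpha^2\gamma)\le1$. With fresh standard Gaussians $g'\in\mathbb R^d$ and $W\in\mathbb R^{J\times d}$, set
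$$X=\bar y\big(ag+\sqrt{1-a^2}\,g'\big)^\top+(I-\bar y\bar y^\top)W .$$
Call the block $(X,y)$ *active* if $g$ was a signal column and was accepted. Given $y$, an active block has $X=\pm\beta yu^\top$ plus standard Gaussian noise. Any other block has standard Gaussian $X$.

The joint density of "active" and $y$ is $\frac\rho4\phi_1(y)\mathbf 1\{y\text{ typical}\}$, and that of "inactive" and $y$ is $h(y)$ minus this. Dropping the indicator costs at most $pe^{-\gamma}=o(1)$ in total variation over all blocks. After that, each block is active with probability $\rho/4$. Active blocks have $y\sim\phi_1$, and inactive blocks have exactly $y\sim\phi_0$.

An inactive block consists of $J$ samples with $(\theta,\Sigma,\sigma_t^2)=(0,I,1)$. The rows of an active block are independent and jointly Gaussian, with
$$\Sigma=I+\beta^2s^2uu^\top,\qquad\theta=\pm\frac{\beta s^2}{1+\beta^2s^2}\,u,\qquad\sigma_t^2=\frac{s^2}{1+\beta^2s^2}.$$
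In Case A, $\sigma_t^2=1$. In Case B, $\beta^2\le\delta$, so $\sigma_t^2\in[1-\delta,1]$. In both cases $\beta/2\le\|\theta\|\le\beta$. Multiply all responses by $\sigma$. Since $\beta\to0$, the norm, covariance and noise constraints of $\mathcal C$ hold for large $T$.

**Step 4: the other directions.** Set $u_1=u$ and draw $u_2,\dots,u_r$ independently from the law of $u$. Let $\rho_1$ solve $\rho_1=(1-(r-1)\rho_1)\rho/4$. Since $r\rho\to0$, we have $\rho_1\sim\rho/4$.

Independently with probability $(r-1)\rho_1$, overwrite each block by a fresh active block along $u_i$, with $i$ uniform in $\{2,\dots,r\}$. Each block now has *type* $i$, meaning that it is active along $u_i$, with probability $\rho_1$ for every $i\le r$. The joint law is symmetric in the $r$ types. Concatenate the blocks and fill the remaining rounds, at least $J$ of them, with inactive samples.

The number of blocks of each type is binomial with mean $p\rho_1\sim K/(4r\gamma^2)\to\infty$. With probability $1-o(1)$, at least $K/(8r\gamma^2)$ blocks have type 1. Let $\mathcal A$ be the event that at most $K/2$ blocks are active. It has probability $1-o(1)$ by Markov's inequality. It depends only on the types, and on it the stream belongs to $\mathcal C$.

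**Step 5: the test.** Run the learner on the stream. Its guarantee, the symmetry of the types and $\Sigma_t\succeq I$ give
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{t\text{ of type }1}\|\hat\theta_t-\theta_t\|^2\Big]\le\frac{2T^{-\epsilon}\Psi}r\le\frac{8KE}{r\gamma^{10}} .$$
Suppose there are at least $K/(8r\gamma^2)$ blocks of type 1, and all their rounds have $\|\hat\theta_t-\theta_t\|>\|\theta_t\|/2$. Then the sum is at least
$$\frac{cK}{r\gamma^2}\,J\beta^2=\frac{cKE}{r\gamma^4}.$$
By Markov's inequality this has probability $o(1)$. So with probability $1-o(1)$ some normalized prediction $v_t=\hat\theta_t/\|\hat\theta_t\|$ satisfies $|\langle v_t,u\rangle|\ge\frac12$.

Declare "planted" if $|\langle v_t,g\rangle|\ge\log T$ for some nonzero prediction and some held-out column $g$. The held-out noise is independent of all predictions. Under the null hypothesis, the test examines at most $T^2$ standard normal variables and errs with probability $o(1)$. Under the alternative, with probability $1-o(1)$ some inner product has unit variance and mean at least $\frac\alpha2\sqrt{k_0/2}\ge c\gamma^2/\log T$ in absolute value. The test then succeeds with probability $1-o(1)$.

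The total variation errors of Steps 1–3 sum to $o(1)$, and the test runs in polynomial time. This contradicts Conjecture 6. The reduction never used that the predictions are made online. □

**Proof of Proposition 8.** The lower bound of Proposition 1 already uses isotropic streams with noise level $\sigma$. Let $E$ be the minimum in the statement, and take $J=\lceil\max\{KE^2,J_{\min}\}\rceil$ and $s=1$. Again $J\ge E$ and $E^2J\le2\omega$, so the same construction applies.

Before the responses are rescaled, the pair $(\pm\langle u_i,x\rangle,y)$ in an active row has covariance
$$\begin{pmatrix}1+\beta^2&\beta\\ \beta&1\end{pmatrix},\qquad\text{compared with}\qquad\begin{pmatrix}1&\beta\\ \beta&1+\beta^2\end{pmatrix}$$
in the isotropic model with $\theta=\pm\beta u_i$ and unit noise. The remaining coordinates are independent standard normals in both models. The Kullback–Leibler divergence between the two laws is $\beta^4/2$.

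On $\mathcal A$ there are at most $KJ$ active rows, so the total divergence is at most $KE^2/(J\gamma^4)\le\gamma^{-4}$. By Pinsker's inequality we may replace the stream by its isotropic version at a cost $o(1)$ in total variation. Step 5 then applies unchanged. □
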